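# Sharp iteration counts for sampling planar Matérn fields using Laplacian-preconditioned Krylov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saibaba, Chung and Petroske sample Gaussian priors and posteriors of Matérn type with a Lanczos method preconditioned by a power of the Laplacian. We determine the cost of this approach for smoothness $\nu$ on an $N\times N$ grid, with the Dirichlet Laplacian and in exact arithmetic. Let $K_N=N^{(2\nu+1)/(2\nu+3)}(\log N)^{2/(2\nu+3)}$. For every power of the Laplacian, and more generally every sine-transform preconditioner with a smooth multiplier, a single-vector Krylov sampler that takes fewer than $cK_N$ steps has total variation error tending to one. For an explicit range of powers, $O(K_N)$ Lanczos steps give a polynomially small error in the precision norm, and this order is optimal. Both results cover the prior, and also the posterior when the signal-to-noise ratio stays bounded. The smoothness of the multiplier is essential. We show that an arbitrarily small relative change in it reduces the count for the prior to a power of $\log N$.

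## 1 Introduction

Uncertainty in a large Bayesian inverse problem is usually explored through samples. When the prior covariance matrix $Q$ is defined by a kernel, products with $Q$ are cheap, but a square root may be out of reach. Saibaba, Chung and Petroske [1] proposed two posterior samplers for this situation. Both use the preconditioned Lanczos method of Chow and Saad [2] with the preconditioner $G=(-\Delta)^\gamma$, a choice suggested by the differential equation for Matérn fields [3]. In their experiments the preconditioner helps considerably, yet the iteration counts still grow as the grid is refined. We ask how fast they must grow, and whether a better choice of $G$ can prevent this.

Specifically, we consider a Matérn field of smoothness $\nu>0$ on a uniform $N\times N$ grid in the unit square. The boundary conditions for $\Delta$ are not specified in [1]. We take Dirichlet conditions, which make $G$ invertible. Throughout,
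$$
s=\nu+1,\qquad q=2\nu+1,\qquad K_N=N^{q/(q+2)}(\log N)^{2/(q+2)} .
$$

**Overview of main contributions.** All results are for exact arithmetic. Those on the posterior assume the bound (2.3) on the signal-to-noise ratio.

- We prove that a sampler working in one Krylov subspace needs $\Omega(K_N)$ steps, for every sine-transform preconditioner that is smooth in the sense of (2.2). The bound concerns the distribution of the output and allows any rule for choosing a vector in the subspace (Theorem 4.1).
- We prove that the Lanczos sampler needs only $O(K_N)$ steps, with error measured in the precision norm, for an explicit interval of exponents $\gamma$. The interval contains the choices made in [1] for $\nu=1/2$ and $\nu=3/2$ (Theorem 4.2).
- We construct a nonsmooth sine-transform preconditioner, within any fixed relative distance of $(-\Delta)^{s/2}$, for which the prior is sampled in polylogarithmically many steps (Theorem 4.3).

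The closest earlier results are the negative theorems on multilevel Toeplitz preconditioning by Serra Capizzano and Tyrtyshnikov [4] and by Noutsos, Serra Capizzano and Vassalos [5]. They show that matrix algebras such as the circulant and sine-transform algebras cannot in general provide proper clustering or spectral equivalence. Such statements do not imply that many iterations are needed, as Theorem 4.3 illustrates. In one dimension, sine-transform preconditioners are much more effective [6]. Boundary effects for Matérn models are studied in [7], and difference filters for covariance matrices in [8]. The query lower bounds for Gaussian sampling in [9, 10] allow more general algorithms than ours, but they concern specially constructed covariance matrices. We know of no earlier matching bounds for the preconditioned Matérn matrix itself.

Section 2 fixes the setting, and Section 3 describes the spectrum of the preconditioned matrix. Section 4 states the iteration counts, which Section 5 compares with the experiments in [1]. Section 6 concludes. All proofs are in the appendix.

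## 2 Background

Constants $c,C>0$ may depend on the fixed parameters but not on $N$, and $N$ is always sufficiently large. Norms without a subscript are Euclidean or spectral.

### 2.1 Matérn matrices and sine-transform preconditioners

The Matérn spectral density in the plane is proportional to $(\kappa^2+|\xi|^2)^{-s}$, with $\kappa>0$ fixed. Let $h\asymp1/N$ be the grid spacing. Up to a scalar factor, which plays no role, $Q$ is the two-level Toeplitz matrix with symbol
$$
f(\phi)=\sum_{l\in\mathbb Z^2}\big(\kappa^2h^2+|\phi+2\pi l|^2\big)^{-s}.
$$
Termwise estimates on $[-\pi,\pi]^2$ give
$$
f(\phi)\asymp(N^{-1}+|\phi|)^{-2s},\qquad |\partial_2^af|\le C_a|\phi_2|^{-a}f .\tag{2.1}
$$

Let $\theta_j=\pi j/(N+1)$ and $\ell(\phi)=4\sin^2(\phi/2)$. The matrix $L_1=\operatorname{tridiag}(-1,2,-1)$ has eigenvalues $\ell(\theta_j)$ and eigenvectors $u_j(a)=\sqrt{2/(N+1)}\sin(a\theta_j)$. The scaled negative Laplacian is $L=L_1\otimes I+I\otimes L_1$. We write $\tau(g)$ for the matrix with eigenvectors $u_i\otimes u_j$ and eigenvalues $g(\theta_i,\theta_j)$, and use the same notation in one dimension.

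We call $G=\tau(g)$ a **smooth preconditioner** if $g>0$ on $(0,\pi)^2$ and
$$
|\partial_2^ag|\le C_a\phi_2^{-a}g\quad(a\ge1),\qquad c\le g\le C\ \text{ when }\max(\phi_1,\phi_2)\ge\pi/2. \tag{2.2}
$$
The function $g$ may depend on $N$, but the constants may not. These conditions imply $\|G\|\le N^C$. Examples are $(L+tI)^\gamma$ for any fixed real $\gamma$ and $0\le t\le1$, and $\tau(f)^{-1/2}$.

### 2.2 Krylov samplers

Let $H\succeq0$ be the data-misfit Hessian, scaled so that the posterior covariance is $(Q^{-1}+H)^{-1}$. We assume throughout that
$$
\|H\|\,\|Q\|\le C .\tag{2.3}
$$
The two iterations used in [1] are summarized below. For the prior we set $H=0$, and we omit the mean in both cases.

| Target | $\Gamma$ | $M$ | $S$ | $\sigma$ |
|---|---|---|---|---|
| Prior (inner iteration of Method 1 in [1]) | $Q$ | $GQG$ | $G^{-1}$ | $1$ |
| Posterior (Method 2 in [1]) | $(Q^{-1}+H)^{-1}$ | $G(Q+QHQ)G$ | $QG$ | $-1$ |

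In both cases $\Gamma=SM^\sigma S^\top$. If $\epsilon\sim\mathcal N(0,I)$, then $SM^{\sigma/2}\epsilon$ is an exact sample.

A **$k$-step Krylov sampler** returns $\xi=Sp(M)\epsilon$ for a real polynomial $p$ of degree less than $k$. The polynomial may depend on $M$, on $\epsilon$ and on further randomness. The **Lanczos sampler** is the special case
$$
\xi_k=\|\epsilon\|\,SW_k\Theta_k^{\sigma/2}e_1,
$$
where $W_k$ is the Lanczos basis generated by $M$ and $\epsilon$, and $\Theta_k=W_k^\top MW_k$.

Errors are measured in the precision norm $\|\xi\|_{\Gamma^{-1}}=(\xi^\top\Gamma^{-1}\xi)^{1/2}$, which satisfies $\|Sy\|_{\Gamma^{-1}}=\|M^{-\sigma/2}y\|$. An exact sample has norm close to $N$.

## 3 The spectrum of the preconditioned matrix

A Matérn field does not vanish on the boundary, whereas the sine modes do. Because of this mismatch, a wave of frequency $\theta$ along an edge produces an eigenvalue of $M$ of size about $\theta^{-q}$. We first bound the number of large eigenvalues.

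**Proposition 3.1.** *Let $G=L^\gamma$ with $1/4<\gamma\le s/2$. Then $\operatorname{spec}M\subset[c,CN^{2s}]$. If $\log^3N\le m\le N$, then at most $Cm$ eigenvalues exceed*
$$
C\big[(N/m)^q+(N^2/m)^{s-2\gamma}\big].
$$

*Proof.* See Appendix A.2.

A lower bound on iterations requires more, because tightly clustered eigenvalues are cheap for a Krylov method. The next result excludes gaps in the spectrum.

**Proposition 3.2.** *Let $G$ be smooth. There is a constant $x_0\ge1$ with the following property. If $x\ge x_0$, $J\ge1$ is an integer, and $\eta=J^{3/2}x^{1/q}/N\le N^{-1/4}$, then $M$ has at least $J$ eigenvalues within $C\eta x$ of $x$.*

*Proof.* See Appendix A.2.

As a consequence, a polynomial of degree well below $K_N$ is controlled by its values on the spectrum.

**Proposition 3.3.** *Let $G$ be smooth, and fix $a\in(0,1]$ and $Z\ge x_0$. For large $N$, every real polynomial $P$ of degree at most $aK_N$ satisfies*
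$$
\max_{z\in\mathbb C,\ |z|\le Z}|P(z)|\le2N^{Ca\sqrt Z}\max_{\operatorname{spec}M}|P|,
$$
*where $C$ does not depend on $a$ or $Z$.*

*Proof.* See Appendix A.2.

## 4 Iteration counts for sampling

### 4.1 Smooth preconditioners

**Theorem 4.1.** *Let $G$ be smooth, and consider the prior or the posterior under (2.3). There is $c>0$ such that, for every Krylov sampler with $k\le cK_N$ steps and every coupling of its output $\xi$ with $\xi^*\sim\mathcal N(0,\Gamma)$,*
$$
\Pr\big(\|\xi-\xi^*\|_{\Gamma^{-1}}\le1\big)\to0\qquad(N\to\infty).
$$
*In particular, the total variation distance between the law of $\xi$ and $\mathcal N(0,\Gamma)$ tends to one.*

*Proof.* See Appendix A.3.

The Lanczos sampler attains this order.

**Theorem 4.2.** *Consider the prior or the posterior under (2.3), and let $G=L^\gamma$ with*
$$
\frac{\nu+1}2-\frac{2\nu+1}{2\nu+5}<\gamma\le\frac{\nu+1}2 .\tag{4.1}
$$
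*For every $\alpha>0$ there is $C$ such that, for all $k\ge CK_N$ and all starting vectors $\epsilon$,*
$$
\|\xi_k-SM^{\sigma/2}\epsilon\|_{\Gamma^{-1}}\le N^{-\alpha}\|\epsilon\| .\tag{4.2}
$$

*Proof.* See Appendix A.3.

For $\nu=1/2,\ 3/2,\ 5/2$, the powers of $N$ in $K_N$ are $1/2,\ 2/3,\ 3/4$. The corresponding intervals (4.1) are $(5/12,3/4]$, $(3/4,5/4]$ and $(23/20,7/4]$. The exponents used in [1] are $\gamma=1/2,\ 1,\ 2$. The first two are therefore optimal among smooth preconditioners, up to a constant factor. For the third, we prove only the lower bound.

### 4.2 A tuned preconditioner

One might expect Theorem 4.1 to extend to every matrix diagonalized by the sine transform. It fails arbitrarily close to a power of the Laplacian.

**Theorem 4.3.** *Fix $\delta\in(0,1)$ and $\alpha>0$. For all large $N$ there is a matrix $G_*$, diagonal in the basis $u_i\otimes u_j$, such that*
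$$
(1-\delta)L^{s/2}\preceq G_*\preceq(1+\delta)L^{s/2}
$$
*and the Lanczos sampler for the prior satisfies (4.2) for all $\epsilon$ and all $k\ge(\log N)^{C_\nu}$. The exponent $C_\nu$ depends only on $\nu$.*

*Proof.* See Appendix A.4.

The construction moves the large eigenvalues produced by the edges onto $O(\log N)$ prescribed values. We then show that the corners cost only polylogarithmically many further steps.

### 4.3 Discussion

By the min–max principle, the ordered eigenvalues of $G_*QG_*$ and $L^{s/2}QL^{s/2}$ agree to within factors $(1\pm\delta)^2$. Nevertheless, one iteration count is polylogarithmic and the other is of order $K_N$. No argument that locates the eigenvalues only up to constant factors could therefore prove Theorem 4.1.

The same counts hold for preconditioned conjugate gradients applied to $Q$. Our upper bounds are proved by constructing residual polynomials, so they apply directly. For the lower bound, take an initial error with equal energy in all eigenvectors of $M$. Proposition 3.3 with $P(0)=1$ shows that reducing its energy norm by the factor $N^{-2}$ takes $\Omega(K_N)$ steps.

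Theorem 4.3 is an existence result. Applying $G_*$ takes two sine transforms, but we do not analyze the cost of finding it. Rounding errors effectively widen eigenvalue clusters [11], so we make no claim about its behavior in floating point arithmetic.

## 5 Comparison with published numerical results

The counts $k$ below are from Table 1 of [1], where $\nu=\gamma=1/2$ and hence $K_N=\sqrt{N\log N}$. We have added the ratios.

| $N$ | 16 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|
| Method 1, $k$ | 14.7 | 21.1 | 29.6 | 42.2 | 60.2 |
| $k/\sqrt N$ | 3.68 | 3.73 | 3.70 | 3.73 | 3.76 |
| Method 2, $k$ | 22.0 | 31.4 | 44.0 | 61.5 | 85.6 |
| $k/\sqrt N$ | 5.50 | 5.55 | 5.50 | 5.44 | 5.35 |

The counts follow the predicted power of $N$ closely. The comparison is only indicative, since the experiments use a fixed tolerance and a different stopping rule, and need not satisfy (2.3). In [1] the growth for Method 2 is attributed to the increasing number of measurements. Theorem 4.1 shows that the same power of $N$ arises even when $H=0$.

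## 6 Conclusions

For planar Matérn fields, $K_N$ is the optimal order of the iteration count among single-vector Krylov samplers with smooth sine-transform preconditioners. The count cannot be lowered by changing the exponent, adding a shift, using the exact symbol, or replacing the Lanczos rule. For the prior, it can be made polylogarithmic in exact arithmetic by giving up smoothness.

Our lower bound does not cover other boundary conditions, block methods, or different techniques such as circulant embedding. The sharp count in three dimensions remains open, as does a version of Theorem 4.3 for Method 2.

## Appendix A. Proofs

### A.1 Preliminaries

Define the contraction $\mathcal R:L^2([-\pi,\pi],d\phi/2\pi)\to\mathbb C^N$ by $(\mathcal Rw)(a)=\int w(\phi)e^{ia\phi}\,d\phi/2\pi$. The Toeplitz matrix with symbol $w$ is $T(w)=\mathcal Rw\mathcal R^*$, and $Q=(\mathcal R\otimes\mathcal R)f(\mathcal R\otimes\mathcal R)^*$.

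Applying $L_1$ to the vector $(e^{ia\phi})_a$ multiplies it by $\ell(\phi)$, apart from boundary terms at $a=1$ and $a=N$. Hence the kernel of $\mathcal R$ in the sine basis is
$$
R(j,\phi)=\sum_{a=1}^Nu_j(a)e^{ia\phi}=u_j(1)\,\frac{1-(-1)^je^{i(N+1)\phi}}{\ell(\theta_j)-\ell(\phi)} .\tag{A.1}
$$
We will use the inequality $\ell(\phi)\le\ell(\theta)/2$ for $2|\phi|\le\theta\le\pi$, and the identity
$$
\frac1{y-z}=\sum_{a=0}^{r-1}\frac{z^a}{y^{a+1}}+\frac{(z/y)^r}{y-z}.\tag{A.2}
$$
Write $T_\theta=T(f(\cdot,\theta))$ and $L_\theta=L_1+\ell(\theta)I$.

**Lemma A.1.** *We have $T_\theta\succeq cL_\theta^{-s}$ uniformly in $\theta$, and $Q\succeq cL^{-s}$. Consequently $\|Q\|\asymp N^{2s}$.*

*Proof.* For real $v$, let $\hat v(\phi)=\sum_av(a)e^{-ia\phi}$. Take $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$, and put $\Phi(\phi)=\sum_{a\in\mathbb Z}\chi(a/N)e^{-ia\phi}$. Then $\hat v=\hat v*\Phi$, and $|\Phi(\phi)|\le C_bN(1+N|\phi|)^{-b}$ for every $b$, with distances taken modulo $2\pi$. By Cauchy–Schwarz,
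$$
|u_j^\top v|^2\le\frac CN|\hat v(\theta_j)|^2\le\frac CN\int|\hat v(\phi)|^2|\Phi(\theta_j-\phi)|\,d\phi .
$$
By (2.1), $f(\theta_j,\theta)\le C(1+N|\theta_j-\phi|)^{2s}f(\phi,\theta)$. Multiplying by $f(\theta_j,\theta)$ and summing over $j$ gives $\tau(f(\cdot,\theta))\preceq CT_\theta$, which is the first claim.

The same argument with the kernel $\Phi\otimes\Phi$ and the points $(\theta_i,\pm\theta_j)$ gives the second claim. Finally, $\|Q\|\le\sup f\le CN^{2s}$. ∎

The next lemma follows from the standard integral representation of the Lanczos error [12].

**Lemma A.2.** *For every polynomial $p$ of degree at most $k$ with $p(0)=1$,*
$$
\|\xi_k-SM^{\sigma/2}\epsilon\|_{\Gamma^{-1}}\le\operatorname{cond}(M)^{3/2}\,\|\epsilon\|\max_{\operatorname{spec}M}|p| .
$$

*Proof.* If the Lanczos process has terminated, the error is zero. Otherwise let $r_t$ be the residual after $k$ conjugate gradient steps for $(M+tI)z=\epsilon$. The Lanczos relation gives $r_t=c(t)r_0$, where $c(t)=\det\Theta_k/\det(\Theta_k+tI)$. Note that $0<c(t)\le1$ and $tc(t)\le\|M\|$.

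Apply the formulas
$$
x^{-1/2}=\frac1\pi\int_0^\infty\frac{t^{-1/2}}{x+t}\,dt,\qquad x^{1/2}=\frac1\pi\int_0^\infty t^{-1/2}\Big(1-\frac t{x+t}\Big)dt
$$
to $M$ and $\Theta_k$. This gives
$$
M^{\sigma/2}\epsilon-S^{-1}\xi_k=\frac1\pi\int_0^\infty t^{-1/2}(-t)^{(1+\sigma)/2}c(t)(M+tI)^{-1}r_0\,dt .
$$
In an eigenbasis of $M$, we see that the error is at most $\|r_0\|$ if $\sigma=-1$, and at most $\operatorname{cond}(M)\|r_0\|$ if $\sigma=1$. The optimality of conjugate gradients gives $\|r_0\|\le\operatorname{cond}(M)^{1/2}\|\epsilon\|\max_{\operatorname{spec}M}|p|$. ∎

### A.2 Proofs for Section 3

*Proof of Proposition 3.1.* By (2.3), $GQG\preceq M\preceq C\,GQG$, so we may take $H=0$. The spectral inclusion follows from Lemma A.1.

Let $\rho$ range over the numbers $2^{-i}\pi\ge1/N$, $i\ge0$, and put $X=X^\rho=\mathcal R1_{[-\rho,\rho]}$. By (2.1),
$$
Q\preceq C\sum_\rho\rho^{-2s}(X^\rho\otimes X^\rho)(X^\rho\otimes X^\rho)^* .
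$$
Let $\Pi_\rho$ project onto the sine modes with $\theta_j\le2\rho$, and set $X_0=\Pi_\rho X$. In the remaining rows, expand (A.1) by (A.2). This gives $X=X_0+X_1+X_2$, where $X_1$ is the finite sum and has rank at most $2r$.

The kernels of $X_1$ and $2^rX_2$ are bounded by $CN^{-1/2}\theta_j^{-1}$ and are supported on $\theta_j>2\rho$, $|\phi|\le\rho$. Since $\gamma>1/4$, Hilbert–Schmidt estimates give
$$
\|Y\|\le C,\qquad\|L_1^\gamma Y\|\le C\rho^{1/2}
$$
for $Y=X_1$ and $Y=2^rX_2$. The same bounds hold for $Y=X_0$, because $\|L_1^\gamma\Pi_\rho\|\le(2\rho)^{2\gamma}$.

Write $X\otimes X=X_0\otimes X_0+U_\rho+V_\rho$, where $V_\rho$ collects the terms containing $X_2$. Using $G^2\preceq C(L_1^{2\gamma}\otimes I+I\otimes L_1^{2\gamma})$, we obtain
$$
\operatorname{rank}U_\rho\le Cr\rho N+4r^2,\qquad\|GV_\rho\|\le C2^{-r}\rho^{1/2}.
$$
Put $\mu=m/N$ and choose $r=\lceil s\max(0,\log_2(\mu/\rho))\rceil$. Then
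$$
\sum_\rho\operatorname{rank}U_\rho\le C(m+\log^3N),\qquad\sum_\rho\rho^{-2s}\|GV_\rho\|^2\le C\mu^{-q}.
$$
Also $\sum_\rho\rho^{-2s}\Pi_\rho\otimes\Pi_\rho\preceq CL^{-s}$. Hence
$$
M\preceq CL^{2\gamma-s}+C\mu^{-q}I+U,\qquad \operatorname{rank}U\le Cm.
$$
At most $Cm$ eigenvalues of $L$ lie below $m/N^2$, and the claim follows. ∎

*Proof of Proposition 3.2.* We find an eigenvector for a fixed frequency along the edge and localize it to a wave packet.

*Step 1: a fixed frequency.* Put $G_\theta=\tau(g(\cdot,\theta))$, $M_\theta=G_\theta T_\theta G_\theta$ and $\Lambda(\theta)=\|M_\theta\|$. By (2.1) and (2.2), there is a constant $x_0\ge1$ with $\Lambda(\pi/2)\le x_0$.

Let $1/N\le\theta\le\pi/4$, and let $v=N^{-1/2}\sum u_j$, summed over odd $j$ with $\theta_j\ge\pi/2$. For $|\phi|\le\theta$, the corresponding values (A.1) all have the same argument. Therefore
$$
\Lambda(\theta)\ge v^\top M_\theta v\ge c\,\theta^{-2s}\int_{-\theta}^\theta|1+e^{i(N+1)\phi}|^2d\phi\ge c\,\theta^{-q}.
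$$
Since $x^{1/q}\le N^{3/4}$, continuity gives $\theta\in[cx^{-1/q},\pi/2]$ with $\Lambda(\theta)=x$. Fix this $\theta$ and a unit vector $\psi$ with $M_\theta\psi=x\psi$.

By (2.1) and (2.2), $\pm\partial_\phi T_\phi\preceq CT_\phi/\phi$ and $\|G_\phi^{-1}\partial_\phi G_\phi\|\le C/\phi$. Hence $\|\partial_\phi M_\phi\|\le C\Lambda(\phi)/\phi$, and Gronwall's inequality gives
$$
\Lambda(\phi)\le Cx,\qquad\|M_\phi-M_\theta\|\le Cx|\phi-\theta|/\theta\qquad(|\phi-\theta|\le\theta/2).\tag{A.3}
$$

*Step 2: wave packets.* Let $D=\lfloor N/J\rfloor$, so that $D\theta\ge cN^{1/4}$. Take $\chi\in C_c^\infty(1/3,2/3)$ of unit $L^2$ norm, and $\chi_1\in C_c^\infty(-1/2,1/2)$ equal to one near zero. Set
$$
w(\phi)=\sqrt D\,\hat\chi(D(\phi-\theta))\,\chi_1((\phi-\theta)/\theta).
$$
For a function $z(\phi)\in\mathbb C^N$ and an integer $0\le t<J$, define
$$
V_t[z](b)=\int z(\phi)w(\phi)e^{i\phi(b-tD)}\frac{d\phi}{2\pi},\qquad b\in\mathbb Z .
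$$
Let $v_t[z]\in\mathbb C^N\otimes\mathbb C^N$ be the restriction to $1\le b\le N$. Call a quantity *negligible* if it is $O(N^{-a})$ for every $a$.

We use $z=\psi$, $G_\phi\psi$, $T_\phi G_\phi\psi$ and $M_\phi\psi$. Each satisfies $\|\partial^az\|\le C_aN^C\theta^{-a}$ on the support of $w$. Thus $V_t[z]$ is a translate of the convolution of $D^{-1/2}\chi(y/D)e^{i\theta y}$ with a kernel bounded by $C_aN^C(1+\theta|y|)^{-a}$. Its $\ell^1$ norm outside $(tD,(t+1)D]$ is therefore negligible.

Up to negligible errors, it follows that
$$
Qv_t[z]=v_t[T_\phi z],\qquad Gv_t[z]=v_t[G_\phi z].
$$
The first identity holds because $Q$ is a compression of the convolution operator in $b$ with symbol $T_\phi$. For the second, extend the sum defining the $j$th sine coefficient in $b$ to all of $\mathbb Z$. Since $w$ is supported in $(0,\pi)$, the result is a fixed multiple of $z(\theta_j)w(\theta_j)e^{-i\theta_jtD}$. On this coefficient $G$ acts as $G_{\theta_j}$.

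The vectors $v_t=v_t[\psi]$ are orthonormal up to negligible errors. Parseval's identity, (A.3) and the bound $\|T_\phi G_\phi\|^2\le\|T_\phi\|\Lambda(\phi)$ give
$$
\|(GQG-x)v_t\|\le\frac{Cx}{D\theta},\qquad\|QGv_t\|\le C\theta^{-s}\sqrt x .
$$

*Step 3: eigenvalues of $M$.* We have $\|(M+x)^{-1/2}GQ^{1/2}\|\le1$. By (2.3) and Lemma A.1, $\|Q\|^{1/2}\|H\|\le CN^{-s}$. Hence
$$
\|(M+x)^{-1/2}(M-x)v_t\|\le C\sqrt x\,\big[(D\theta)^{-1}+(N\theta)^{-s}\big]\le\frac{C\sqrt x}{D\theta}.
$$
For unit vectors in the span of the $v_t$, this bound increases by at most a factor $2\sqrt J$, so it is at most $C\eta\sqrt x$. By the min–max principle, at least $J$ eigenvalues $y$ satisfy $|y-x|\le C\eta\sqrt{x(x+y)}$. Since $\eta\to0$, they satisfy $|y-x|\le C\eta x$. ∎

*Proof of Proposition 3.3.* We use the incomplete-polynomial device of Lorentz [13] to keep the maximum away from the upper end of an interval.

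Let $K=\lceil aK_N\rceil$ and $B=(N/(C_1K))^q$, where $C_1$ is a large constant independent of $a$. Then $B\to\infty$ and
$$
K/\sqrt B\sim C_1^{q/2}a^{1+q/2}\log N .\tag{A.4}
$$
Assume $P\ne0$, and put $\tilde P(x)=P(x)(1-x/B)^K$ and $m_0=\max_{[x_0,B/2]}|P|$. The maximum of $|\tilde P|$ on $[x_0,B]$ is at least $2^{-K}m_0$. Chebyshev's growth bound gives $|P|\le6^Km_0$ on $[B/2,B]$, so $|\tilde P|\le(3/8)^Km_0$ on $[15B/16,B]$. The maximum is therefore attained below $15B/16$.

Write $x(t)=x_0+(B-x_0)\sin^2t$. The maximum is attained at some $t^*\ge0$ bounded away from $\pi/2$. The function $\tilde P(x(t))$ is a trigonometric polynomial of degree at most $4K$. By Bernstein's inequality, its modulus is at least half the maximum when $|t-t^*|\le1/(8K)$.

Put $t'=t^*+1/(16K)$ and $x'=x(t')$. The image of this range of $t$ contains the interval of radius $cBt'/K$ about $x'$. By Proposition 3.2 with $J=1$, some eigenvalue lies within $Cx'^{\,1+1/q}/N$ of $x'$. It belongs to that interval, for the following reasons.

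- If $x'\le2x_0$, its distance from $x'$ is $O(1/N)$, whereas $Bt'/K\ge B/(16K^2)\asymp\log^{-2}N$.
- If $x'>2x_0$, then $x'\le2Bt'^2\le4Bt'$ and $x'^{\,1/q}/N\le1/(C_1K)$. It suffices to take $C_1$ large.

Thus $\max_{[x_0,B]}|\tilde P|\le2\max_{\operatorname{spec}M}|P|$.

Every $z$ with $|z|\le Z$ equals $x(t)$ for a complex $t$ with $|t|\le C\sqrt{Z/B}$. There the trigonometric polynomial exceeds its real maximum by at most the factor $e^{4K|t|}$. Also $|1-z/B|^{-K}\le e^{2KZ/B}$. Now apply (A.4). ∎

### A.3 Proofs for Section 4.1

*Proof of Theorem 4.1.* Suppose $2k\le aK_N$, with $a$ to be chosen. Write $\xi^*=SM^{\sigma/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$, and put $\omega(x)=p(x)x^{-\sigma/2}$. In an eigenbasis of $M$, with eigenvalues $\lambda_i$,
$$
\|\xi-\xi^*\|_{\Gamma^{-1}}^2=\sum_i\big(\omega(\lambda_i)\epsilon_i-\zeta_i\big)^2 .\tag{A.5}
$$
Define $P=p^2-x$ if $\sigma=1$, and $P=1-xp^2$ if $\sigma=-1$. Then
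$$
\deg P\le aK_N,\qquad P(-1)\ge1,\qquad |P(x)|\le\max(1,x)\,|\omega(x)^2-1|\quad(x>0).
$$

Let $d=\lceil b\log N\rceil$, with $b$ to be chosen, and let $J=\lceil N^{1/4}\rceil$. For each $1\le j\le d$, Proposition 3.2 gives a set $I_j$ of $J$ indices whose eigenvalues lie within $N^{-1/2}$ of $x_0+j/d$. With probability tending to one,

- $|\epsilon_i|\ge N^{-3}$ and $|\zeta_i|\le N$ for all $i$;
- $\|\epsilon_{I_j}\|$ and $\|\zeta_{I_j}\|$ lie within $N^{-1/10}\sqrt J$ of $\sqrt J$ for all $j$.

Each inequality involves only one of $\epsilon$ and $\zeta$, so the union bound is valid for every coupling. We show that (A.5) exceeds one on this event.

Suppose it does not. Then $|\omega(\lambda_i)|\le2N^4$ for all $i$. Since $\|M\|\le N^C$, we get $\max_{\operatorname{spec}M}|P|\le N^A$, with $A$ independent of $a$ and $b$. Moreover,
$$
\frac{\sum_{i\in I_j}\omega(\lambda_i)^2\epsilon_i^2}{\sum_{i\in I_j}\epsilon_i^2}=1+O(N^{-1/10}).
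$$
By the intermediate value theorem, there is a point $w_j$ within $N^{-1/2}$ of $x_0+j/d$ with $|P(w_j)|\le CN^{-1/10}$.

Interpolate $P$ at $w_1,\dots,w_d$. Since $|w_i-w_j|\ge|i-j|/(2d)$, the moduli of the Lagrange basis polynomials at $-1$ sum to at most
$$
\frac{(4d(x_0+3))^{d-1}}{(d-1)!}\le C_2^d,\qquad C_2=4e(x_0+3).
$$
For $Z\ge C_2$, Hermite's contour formula bounds the interpolation error at $-1$ by $2(C_2/Z)^d\max_{|z|=Z}|P|$. Proposition 3.3 now gives
$$
1\le P(-1)\le CC_2^dN^{-1/10}+4(C_2/Z)^dN^{A+Ca\sqrt Z}.
$$
Choose $b$ with $b\log C_2\le1/20$, then $Z$ with $b\log(Z/C_2)\ge A+2$, and then $a$ with $Ca\sqrt Z\le1$. The right side tends to zero, which is a contradiction.

The statement on total variation follows by taking a maximal coupling. ∎

*Proof of Theorem 4.2.* The left endpoint of (4.1) equals $\frac14+\frac{q^2}{4(q+4)}$, so Proposition 3.1 applies. Take $m=\lceil K_N\rceil$. Condition (4.1) gives $s-2\gamma<2q/(q+4)$, and hence $(N^2/m)^{s-2\gamma}\le(N/m)^q$ for large $N$. So at most $Cm$ eigenvalues exceed $B=C(N/m)^q$.

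As in [14], let $p$ be the product of $\prod_{\lambda_i>B}(1-x/\lambda_i)$ and the Chebyshev polynomial for $[c,B]$ of degree $\lceil C'\sqrt B\log N\rceil$, normalized to equal one at zero. Then $|p|\le2N^{-cC'}$ on the spectrum. Since $\sqrt B\log N\asymp K_N$, the degree of $p$ is $O(K_N)$. Take $C'$ large and apply Lemma A.2. ∎

### A.4 Proof of Theorem 4.3

Put $r=\lceil q/4\rceil$ and $\theta_*=(\log N)^{-4/(q-4r+4)}$. The matrix $T_\theta$ commutes with reversal of the indices. It therefore splits into two blocks in the sine basis, one for each parity. The first lemma tunes one such block.

**Lemma A.3 (edges).** *There are $\eta>0$ and functions $\varphi_0,\dots,\varphi_{r-1}$, polynomial on $(\pi/2,\pi]$ and zero elsewhere, that depend only on $\nu,\delta$ and have the following property. For $\beta\in\mathbb R^r$, write $\varphi_\beta=\sum_a\beta_a\varphi_a$ and $D_\beta=\tau(1+\varphi_\beta)$. For every grid frequency $\theta\le\theta_*$ and either parity, there is $\beta$ with $\sup|\varphi_\beta|\le\delta/2$ such that, in that block of*
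$$
D_\beta L_\theta^{s/2}T_\theta L_\theta^{s/2}D_\beta,
$$
*the $r$ largest eigenvalues are integer powers of $e^\eta$ and all others are at most $C\log^2N$.*

*Proof.* Let $\ell_\theta=\ell+\ell(\theta)$, and let $X$ consist of the rows of $L_\theta^{s/2}\mathcal Rf(\cdot,\theta)^{1/2}$ of the given parity. The block is $D_\beta XX^*D_\beta$. By (A.1) and (A.2), $X=\sum_{a<r}y_az_a^\top+E$, where
$$
y_a(j)=u_j(1)\,\ell_\theta(\theta_j)^{s/2-a-1},\qquad z_a(\phi)=\ell_\theta(\phi)^af(\phi,\theta)^{1/2}\big(1\pm e^{i(N+1)\phi}\big),
$$
and $E$ consists of rows of $L_\theta^{s/2-r}\mathcal R\,\ell_\theta^rf(\cdot,\theta)^{1/2}$.

*Step 1: the remainder.* Note that $s'=s-2r\in(-3/2,1/2]$. Group the rows by the dyadic size $\rho$ of $\theta_j+\theta$, and the columns by the dyadic size $\rho'$ of $|\phi|+\theta$. On each block, the weights in $E$ contribute a factor at most $C(\rho/\rho')^{s'}$.

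Every block of $\mathcal R$ has norm at most one. By (A.1), its Hilbert–Schmidt norm is at most $C(\rho/\rho')^{-1/2}$ if $\rho\ge16\rho'$, and at most $C(\rho/\rho')^{3/2}$ if $\rho'\ge16\rho$. So all blocks of $E$ are bounded. There are $O(\log N)$ groups of rows and of columns, which gives $\|E\|\le C\log N$.

*Step 2: the main terms.* Since $4a<q$, we have $\|z_a\|\le C\theta^{2a-q/2}$. The normalized functions $\theta^{q/2-2a}z_a$ are uniformly linearly independent. Indeed, a combination with a unit coefficient vector $(t_a)$ has squared norm at least
$$
\frac c\theta\int_0^\theta\Big|\sum_at_a\big(\ell_\theta(\phi)/\theta^2\big)^a\Big|^2\,|1\pm e^{i(N+1)\phi}|^2d\phi\ge c .
$$
Here the second factor is at least one on two thirds of the interval. By Remez's inequality, the first factor is also bounded below on two thirds of it, because $\ell_\theta/\theta^2$ takes values in $[0,2]$ and has derivative comparable to $\phi/\theta^2$.

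Let $Y_a(t)=\sin t\;\ell(t)^{s/2-a-1}$, which belongs to $L^2(0,\pi)$ because $4a<q$. The inner products of the vectors $D_\beta y_a$ are Riemann sums. They converge to $\pi^{-1}\int(1+\varphi_\beta)^2Y_aY_b$, uniformly for small $\beta$ and $\theta\le\theta_*$.

The product of the $i$ largest singular values of $\sum_aD_\beta y_az_a^\top$ is the norm of its $i$th exterior power. In the Cauchy–Binet expansion, the index set $\{0,\dots,i-1\}$ dominates every other by a factor at least $c\theta^{-2}$. So this product equals
$$
(1+o(1))\,\|D_\beta y_0\wedge\dots\wedge D_\beta y_{i-1}\|\,\|z_0\wedge\dots\wedge z_{i-1}\| .
$$
In particular, the $r$th singular value is at least $c\theta^{2r-2-q/2}\ge c\log^2N$. Adding $D_\beta E$ therefore changes the first $r$ singular values by factors $1+o(1)$, and the others are at most $C\log N$.

Let $F(\beta)$ be the vector of logarithms of the $r$ largest eigenvalues of the block. We have shown that, uniformly,
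$$
F(\beta)=b+\Psi(\beta)+o(1),\qquad\Psi_a(\beta)=\log\min_{Y\in Y_a+\operatorname{span}(Y_0,\dots,Y_{a-1})}\int_0^\pi(1+\varphi_\beta)^2Y^2 ,
$$
where the vector $b$ does not depend on $\beta$.

*Step 3: tuning.* The map $\Psi$ is smooth near zero, and $\partial_{a'}\Psi_a(0)=2\int\varphi_{a'}\hat Y_a^2$, where $\hat Y_0,\hat Y_1,\dots$ is the Gram–Schmidt orthonormalization of $Y_0,Y_1,\dots$. Each $\hat Y_a/Y_0$ is a polynomial of exact degree $a$ in $1/\ell$. Hence the functions $\hat Y_a^2$ are linearly independent on $(\pi/2,\pi)$. By density of polynomials, we can choose the $\varphi_a$ so that $\Psi'(0)=I$.

Choose $\eta$ so small that $\sup|\varphi_\beta|\le\delta/2$ and $\|\Psi(\beta)-\Psi(0)-\beta\|_\infty\le\eta/4$ on the cube $[-\eta,\eta]^r$. Pick $t\in\eta\mathbb Z^r$ with $\|t-b-\Psi(0)\|_\infty\le\eta/2$. For large $N$, the continuous map $\beta\mapsto\beta-F(\beta)+t$ sends the cube into itself. Brouwer's theorem gives $\beta$ with $F(\beta)=t$. ∎

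Let $\beta(j,\pm)$ be the vectors given by Lemma A.3 for $\theta=\theta_j$ and the two parities. Set them to zero if $\theta_j>\theta_*$. Define $G_*$ by its eigenvalues
$$
g_{ij}=\big(\ell(\theta_i)+\ell(\theta_j)\big)^{s/2}\Big[1+\varphi_{\beta(j,(-1)^i)}(\theta_i)+\varphi_{\beta(i,(-1)^j)}(\theta_j)\Big].\tag{A.6}
$$
It satisfies the two-sided bound in Theorem 4.3. Put
$$
Q_0=\tau(f),\qquad Q_1=\sum_jT_{\theta_j}\otimes u_ju_j^\top,\qquad Q_2=\sum_iu_iu_i^\top\otimes T_{\theta_i},
$$
and let $M^{(i)}=G_*Q_iG_*$ and $M=G_*QG_*$.

The matrix $M^{(1)}$ is block diagonal in $j$. If $\theta_j\le\theta_*$, the last term in (A.6) vanishes and Lemma A.3 describes the block. Otherwise the block has norm at most $C\theta_*^{-2s}$. By symmetry, $M^{(2)}$ has the same spectrum as $M^{(1)}$. Together with Lemma A.1, this shows that the spectra of $M^{(0)},M^{(1)},M^{(2)}$ lie in
$$
\Sigma=[c,B]\cup\{e^{\eta i}:i\in\mathbb Z,\ B<e^{\eta i}\le CN^{2s}\},
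$$
where $B$ is a power of $\log N$.

The next lemma compares $M$ with these matrices. Its splitting into edges and corners is modeled on the theory of quarter-plane Toeplitz operators [15]. Below, *polylogarithmic* means bounded, for large $N$, by a power of $\log N$ that depends only on $\nu$.

**Lemma A.4 (corners).** *Let $P$ have polylogarithmic degree $K$ and coefficients bounded by $2^K$. Then*
$$
P(M)-P(M^{(1)})-P(M^{(2)})+P(M^{(0)})\tag{A.7}
$$
*is within $1/8$ of a matrix of polylogarithmic rank.*

*Proof.* Partition $\{1,\dots,N\}$ into $O(\log N)$ cells, according to the parity of $j$ and the interval $(\rho/2,\rho]$, $\rho=2^{-i}\pi$, that contains $\theta_j$. Let $\mathcal P_d$ be the space of sequences that, on each cell, are polynomials of degree at most $d$ in the $2r+1$ quantities $\theta_j$ and $\beta_a(j,\pm)$. Then
$$
\dim\mathcal P_d\le C(d+1)^{2r+1}\log N .
$$
In the sine basis, let $\mathcal D_d$ be the space of diagonal matrices with diagonal in $\mathcal P_d$. Let $\mathcal F_d$ be the span of the matrices $vw^\top$ with $v,w\in\mathcal P_d$. Degrees add under multiplication, and a product lies in an $\mathcal F$ space as soon as one factor does.

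Write $M=M^{(0)}+E_1+E_2+E_{12}$, where $E_i=M^{(i)}-M^{(0)}$. We claim that these four terms are within $N^Ce^{-cd}$ of
$$
\mathcal D_d\otimes\mathcal D_d,\qquad\mathcal F_d\otimes\mathcal D_d,\qquad\mathcal D_d\otimes\mathcal F_d,\qquad\mathcal F_d\otimes\mathcal F_d,\tag{A.8}
$$
respectively.

To prove the claim, fix a cell and consider the disc $|z-3\rho/4|\le\rho/2$. On it, $\operatorname{Re}(z+2\pi l)^2\ge c|z+2\pi l|^2$ for all integers $l$. Hence $f(z,\phi)$ is analytic there and bounded by $N^C$, uniformly for real $\phi$. The same holds for $(\ell(z)+\ell(\phi))^{s/2}$, since $\ell(z)\notin(-\infty,0]$ when $0<\operatorname{Re}z<2\pi$.

For an even periodic function $w$, let $\mathcal H(w)=T(w)-\tau(w)$. This symmetric matrix has sine-basis entries
$$
\mathcal H(w)_{ii'}=\int\big(w(\phi)-w(\theta_i)\big)R(i,\phi)\overline{R(i',\phi)}\,\frac{d\phi}{2\pi}.
$$
By (A.1), the integrand depends on $i$ within a cell only through the value at $z=\theta_i$ of
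$$
\sin z\;\frac{w(\phi)-w(z)}{\ell(z)-\ell(\phi)} .
$$
Suppose $w$ is analytic on the disc and bounded by $N^C$ there and on $\mathbb R$. Then this quotient has only removable singularities. Some concentric circle of radius between $\rho/3$ and $\rho/2$ stays at distance $c\rho$ from the zeros $\pm\phi+2\pi\mathbb Z$ of the denominator. By the maximum principle, the quotient is bounded by $N^C$ inside that circle. Its Taylor polynomial of degree $d$ therefore has error at most $N^C(3/4)^d$ on the cell.

The matrices $Q_0$, $Q_1-Q_0$, $Q_2-Q_0$ and $Q-Q_1-Q_2+Q_0$ are obtained by applying $\tau$ or $\mathcal H$ to each variable of $f$. Every entry of $\tau(\cdot)$ or $\mathcal H(\cdot)$ is a linear functional of norm at most two for the supremum norm. So the preceding estimates apply to each free index with the others fixed. Projecting orthogonally onto $\mathcal P_d$ in each index in turn gives approximations of the types (A.8).

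In the same way, $L^{s/2}$ is approximated in $\mathcal D_d\otimes\mathcal D_d$. The bracket in (A.6) belongs exactly to $\mathcal P_C\otimes\mathcal P_C$. Multiplying these approximations and rescaling $d$ proves the claim.

Now expand (A.7) into words in the four terms. Only words that contain $E_{12}$, or both $E_1$ and $E_2$, survive. After each term is replaced by its approximation, all these words lie in $\mathcal F_{Kd}\otimes\mathcal F_{Kd}$. Every matrix in this space has rank at most $(\dim\mathcal P_{Kd})^2$. The total error is at most $N^{CK}e^{-cd}$, which is below $1/8$ for $d=\lceil C'K\log N\rceil$. ∎

*Proof of Theorem 4.3.* With $c$ and $B$ as in the definition of $\Sigma$, take
$$
P(x)=(1-x/B)^{\lceil3B/c\rceil}\prod_{t\in\Sigma,\ t>B}(1-x/t).
$$
Its degree is polylogarithmic, $P(0)=1$, and $|P|\le e^{-3}<1/8$ on $\Sigma$. By Lemma A.4, $P(M)$ is within $1/2$ of a matrix of polylogarithmic rank $n_0$. Hence at most $n_0$ eigenvalues $\lambda_i$ of $M$ have $|P(\lambda_i)|>1/2$. Set
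$$
p(x)=P(x)^m\prod_{|P(\lambda_i)|>1/2}(1-x/\lambda_i).
$$
By Lemma A.1, $\operatorname{cond}(M)\le N^C$, so $|p|\le2^{-m}N^{Cn_0}$ on the spectrum. Take $m=\lceil C'(n_0+1)\log N\rceil$ with $C'$ large. Then $p$ has polylogarithmic degree, and Lemma A.2 gives (4.2). ∎

## References

1. A. K. Saibaba, J. Chung and K. Petroske, Uncertainty quantification in large Bayesian linear inverse problems using Krylov subspace methods, arXiv:1808.09066.
2. E. Chow and Y. Saad, Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions, *SIAM J. Sci. Comput.* 36 (2014).
3. F. Lindgren, H. Rue and J. Lindström, An explicit link between Gaussian fields and Gaussian Markov random fields, *J. R. Stat. Soc. B* 73 (2011).
4. S. Serra Capizzano and E. Tyrtyshnikov, Any circulant-like preconditioner for multilevel matrices is not superlinear, *SIAM J. Matrix Anal. Appl.* 21 (1999).
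5. D. Noutsos, S. Serra Capizzano and P. Vassalos, Matrix algebra preconditioners for multilevel Toeplitz systems do not insure optimal convergence rate, *Theoret. Comput. Sci.* 315 (2004).
6. D. Noutsos, S. Serra-Capizzano and P. Vassalos, Essential spectral equivalence via multiple step preconditioning and applications to ill conditioned Toeplitz matrices, arXiv:1404.5332.
7. U. Khristenko, L. Scarabosio, P. Swierczynski, E. Ullmann and B. Wohlmuth, Analysis of boundary effects on PDE-based sampling of Whittle–Matérn random fields, *SIAM/ASA J. Uncertain. Quantif.* 7 (2019).
8. M. L. Stein, J. Chen and M. Anitescu, Difference filter preconditioning for large covariance matrices, *SIAM J. Matrix Anal. Appl.* 33 (2012).
9. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.
10. H. Zhou and T. Suzuki, On complexity of Gaussian sampling, arXiv:2610.20492.
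11. A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113 (1989).
12. A. Frommer, S. Güttel and M. Schweitzer, Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices, *SIAM J. Matrix Anal. Appl.* 35 (2014).
13. G. G. Lorentz, Approximation by incomplete polynomials (problems and results), in *Padé and Rational Approximation*, Academic Press, 1977.
14. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986).
15. R. G. Douglas and R. Howe, On the C\*-algebra of Toeplitz operators on the quarter-plane, *Trans. Amer. Math. Soc.* 158 (1971).
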